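# Hardness of No-Regret Play against Memoryless Deviations in Stochastic Games with Long-Run Average Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimal requirement on learning in a stochastic game is that no player should regret not having used some fixed deterministic stationary policy. We prove that, in two-player ergodic games with long-run average payoffs, meeting this requirement with a mixture of stationary policies is as hard as finding a Nash equilibrium. The problem is PPAD-hard even if each player has two actions, the game is known, the mixture is arbitrary, and a mediator correlates the actions in every state. The reduction uses quasilinearly many states. Combined with the PCP theorem for PPAD, it gives hardness at constant accuracy and constant mixing time, and it shows that exhaustive search is essentially optimal under the exponential time hypothesis for PPAD. In the same regime we determine how much non-stationarity removes the obstacle: a period proportional to the mixing time is necessary and sufficient. The proof builds a game in which a stationary deviator can carry an encrypted memory, while the equilibrium policies cannot do so without disclosing a solution of the hard instance.

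## 1 Introduction

Stochastic games [22] are the standard model for learning in a changing strategic environment. For long-run average payoffs, Zhang and Mu [25] give a payoff-based policy gradient method in which the players hold stationary policies for a phase and then update them. They study its convergence to Nash equilibrium under a global stability condition. In their introduction they also raise the prospect of learning correlated equilibria in *all* stochastic games, as one can in matrix games [13].

We study the weakest natural form of this goal. Can the players efficiently produce a sequence of stationary policies against which no fixed deterministic stationary deviation is profitable on average?

Three kinds of lower bounds are known, and none answers this question.

- Regret minimization against an *adversary* is computationally hard [1, 6]. This does not constrain players who coordinate their algorithms.
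- Computing a *single* stationary Markov coarse correlated equilibrium is PPAD-hard [7, 15]. This does not extend to mixtures. In single-controller games the first problem is hard and the second is easy [11].
- Foster, Golowich and Kakade [12] prove that no-regret self-play is hard against *history-dependent* deviations. Their deviator uses her memory to learn which policy is being played.

For memoryless deviations the known results are positive. They cover finite-horizon games [10] and, in discounted games, a first-order relaxation of regret [18]. The stronger notion of normal-form correlated equilibrium is studied in [3].

Our contributions are the following.

1. We prove that computing a coarse correlated equilibrium over stationary policies is PPAD-hard in two-player, two-action ergodic games, even when only deterministic stationary deviations count. The result allows state-by-state correlation and mixtures of any support size. It rules out polynomial-time regret guarantees for every method that plays stationary policies in phases, unless PPAD is tractable.
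2. The reduction has quasilinearly many states and loses only polynomially in accuracy. With the PCP theorem for PPAD [19], hardness holds at constant accuracy and mixing time. Under the exponential time hypothesis for PPAD, the time needed is then $2^{|S|/\mathrm{polylog}|S|}$, whereas $2^{O(|S|)}$ suffices.
3. In the constant-accuracy regime we locate the threshold for periodic play. The problem is hard for periods up to $c\tau$ and polynomial for period $O(\tau)$, where $\tau$ is the mixing time.

The main difficulty is that the deviator is no more expressive than the policies she must beat. Our game gives her a computational advantage instead. A profitable deviation only has to exist, so it may depend on a solution of the hard instance. We show that knowing such a solution lets a stationary policy simulate a finite automaton.

Several ingredients come from earlier work. The deviator who learns the sampled policy is from [12]. Zero-sum side games that enforce uniform mixing go back to Althöfer [2]. Our clause and literal states resemble the satisfiability gadgets for memoryless policies in [17] and for adversarial MDPs in [6]. The replay test and the encrypted memory of Section 4 are, to our knowledge, new.

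Section 2 fixes the model. Section 3 studies an auxiliary game in which the deviator has memory. Section 4 removes that memory. Section 5 states the main results, and Section 6 discusses them. Proofs are in the appendices.

## 2 Problem Setup and Preliminaries

We consider two-player games with a finite state set $S$, finite action sets $A_1,A_2$, transition probabilities $\mathbb P[s'|s,a]$ and rewards $r_i(s,a)\in[-1,1]$. All data are rational and listed explicitly. We write $x^{\pm}=\max(\pm x,0)$.

**Definition 2.1 (Policies).** A *correlated stationary policy* $\pi$ assigns to each state a distribution on $A_1\times A_2$. Its marginals are $\pi_1,\pi_2$ and its transition matrix is $P_\pi$. A *policy of period $m$* is a list $(\pi^0,\dots,\pi^{m-1})$ of such policies, used cyclically.

Ordinary stationary profiles are the case of product distributions. We use the mixing assumption of [25].

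**Assumption 2.1.** For every stationary profile $\pi$, the chain $P_\pi$ is ergodic, and $\|(p-p')P_\pi\|_1\le e^{-1/\tau}\|p-p'\|_1$ for all distributions $p,p'$ on $S$.

The matrix of a correlated policy is a convex combination of matrices of deterministic profiles, so it obeys the same inequality. Hence the long-run average payoff $V_i(\pi)$ of a periodic policy exists and is independent of the initial state. The pair $(\pi_i',\pi_{-i})$ means that player $i$ follows $\pi'_i$ while her opponent keeps her marginal.

**Definition 2.2 (Coarse correlated equilibrium).** A distribution $\mu$ over policies is an *$\varepsilon$-CCE* if
$$\mathbb E_{\pi\sim\mu}\big[V_i(\pi_i',\pi_{-i})-V_i(\pi)\big]\le\varepsilon$$
for both players $i$ and all deterministic stationary policies $\pi_i'$. It is *stationary* if it is supported on correlated stationary policies.

A sequence of stationary profiles has average regret at most $\varepsilon$ against these deviations exactly when its empirical distribution is a stationary $\varepsilon$-CCE.

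**Remark 2.1.** The gradient dominance theorem of [25] is printed as
$$V_i(\pi_i',\pi_{-i})-V_i(\pi)\le C_{\mathcal G}\langle\nabla_iV_i(\pi),\pi_i'-\pi_i\rangle,$$
where $C_{\mathcal G}$ is the mismatch coefficient. In this form it would make online gradient ascent a no-regret method. However, when $C_{\mathcal G}>1$ it fails for a short step in any strict descent direction. The valid form has a maximum over $\pi_i'$ on the right, so its comparator changes from phase to phase. Our results show that no efficient algorithm recovers the regret guarantee, unless PPAD is tractable.

We reduce from bipartite polymatrix games of degree at most three, with two actions per vertex and edge payoffs in $[0,1]$. Let $x_v$ be the probability that vertex $v$ plays action 1. The advantage of that action is $f_v(x)=q_v+(\Lambda x)_v$, where $|q_v|\le3$ and the absolute row and column sums of $\Lambda$ are at most 6. The regret of $v$ is
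$$\mathrm{reg}_v(x)=f_v(x)^+-x_vf_v(x).$$
A *$\delta$-solution* is a profile whose regret, averaged over the vertices, is at most $\delta$.

**Theorem 2.1 (Known hardness results).**

(a) [21] There is a constant $\varepsilon_0>0$ such that finding $x$ with $\max_v\mathrm{reg}_v(x)\le\varepsilon_0$ is PPAD-hard.

(b) [19, 4] There is a constant $\delta_*>0$ such that End-of-Line instances of length $\ell$ reduce in polynomial time to finding a $\delta_*$-solution of a game with $\ell\,\mathrm{polylog}\,\ell$ vertices.

Part (b) is the quasilinear PCP theorem for PPAD. It was conjectured in [4] and proved for generalized circuits in the recent preprint [19]. The passage to polymatrix games is the reduction in [4, Theorem 2]. We indicate each use of (b). Our reduction itself does not depend on it.

## 3 Properties of an Auxiliary Walk Game

Fix a polymatrix game $\mathcal P$ and a rational $\delta\in(0,1/2]$. Set
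$$\eta=2^{-70},\qquad \delta_1=\frac{\eta^3\delta}{40},\qquad M=\Big\lceil\frac{16}{\delta_1^2}\Big\rceil,\qquad \rho=\frac{\delta_1}{900M^2}.$$

A deviator with little memory is well informed only a small fraction of the time. We first rescale $\mathcal P$ so that a fraction $\eta$ is enough.

Let the *node* set $K$ consist of the vertices $v$ and one partner $\bar v$ for each. Player $i$ owns the vertices on side $i$ and the partners of the vertices on the other side. Call this set $K_i$. For $\xi\in[0,1]^K$ define
$$F_v(\xi)=\frac{\eta}{20}\Big(\eta q_v+\sum_{v'}\Lambda_{vv'}\xi_{v'}\Big),\qquad G_v(\xi)=F_v(\xi)-\xi_{\bar v},\qquad G_{\bar v}(\xi)=\xi_v-\eta,$$
and put $x_v(\xi)=\min(\xi_v/\eta,1)$.

**Lemma 3.1.** For every $\xi\in[0,1]^K$,
$$\sum_{k\in K}\big(\eta\,G_k(\xi)^+-\xi_kG_k(\xi)\big)\ \ge\ \frac{\eta^3}{20}\sum_v\mathrm{reg}_v(x(\xi)).$$

Write $G(\xi)=g+D\xi$. Then $|g_k|\le1$ and the absolute row sums of $D$ are at most 2. Moreover, $D$ is supported on a bipartite graph between $K_1$ and $K_2$ of degree at most four. Colour its edges properly with the colours $1,\dots,4$. Let $\sigma_j$ be the involution of $K$ that swaps the endpoints of each edge of colour $j$, and let $\sigma_0$ be the identity.

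A *random colour* equals each of $1,\dots,4$ with probability $1/M$, and equals $0$ otherwise. Let $L$ be the symmetric stochastic matrix of the step $k\mapsto\sigma_jk$ for a random colour $j$. Given $\beta\in[1-\frac1M,1-\frac1{2M}]$, put
$$\bar L=\beta(1-\rho)L,\qquad B=D(I-\bar L),\qquad \bar\rho=\beta\rho/100 .$$
The absolute row sums of $B$ are at most 4.

**Definition 3.1 (Walk game).** A token starts at a uniformly random node. In each round $t=0,1,\dots$, the owner of the current node $k$ chooses a *move* $z\in\{0,1\}$. She receives $\bar\rho g_kz$ and her opponent receives $z$. Then one of two things happens.

1. With probability $1-\rho$, a random colour $j$ is drawn and the token goes to $\sigma_jk$.
2. With probability $\rho$, a *probe* occurs. The token goes to $l$ with probability $B_{kl}^+/100$ if $z=1$, and $B_{kl}^-/100$ if $z=0$. With the remaining probability the game stops.

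The payoff $R_i$ is the expected sum of player $i$'s rewards, with round $t$ weighted by $\beta^t$.

A player *follows $\xi$* if at each visit to one of her nodes $k$ she independently moves 1 with probability $\xi_k$. An *automaton* is in its initial state in round 0 and after every probe. Otherwise it updates its state deterministically from the last move and colour. Its move is a function of its state and the current node.

**Theorem 3.2.** Under any play, the token is at a given node in a given round with probability at most $1/|K|$. Moreover, there is an automaton $\mathcal A$ with at most $10(M+1)^5$ states such that, whenever $x(\xi)$ is not a $\delta$-solution,
$$\sum_{i=1}^2\big[R_i(\mathcal A,\xi)-R_i(\xi)\big]\ge2\rho .$$
Here $R_i(\xi)$ is the payoff when both players follow $\xi$, and $R_i(\mathcal A,\xi)$ is the payoff when player $i$ switches to $\mathcal A$.

## 4 The Reduction Framework

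We now embed the walk game in a stochastic game in which a stationary deviator can run $\mathcal A$. Before each move, the players write a word into the state by playing matching pennies. The deviator stores the automaton's state in this word under a one-time pad, so her opponent sees uniform bits.

To prevent the equilibrium policies from using the word, each toss is occasionally subject to an *appeal*, which may cause it to be replayed. Asking for a replay after every win and after no loss requires a satisfying assignment of a formula that encodes a solution of $\mathcal P$. A player who has such an assignment profits from any bias of an opponent who lacks one.

### 4.1 Clause lists

The following lemma is a consequence of quasilinear PCPs of proximity.

**Lemma 4.1.** Let $\mathcal P$ have $n$ vertices and let $\kappa\in(0,1/2]$. One can replace $\mathcal P$ by disjoint copies of itself, with $|K|\le n\,\mathrm{polylog}(n/\delta)$, and compute in time $\mathrm{poly}(n,1/\delta,1/\kappa)$ integers $d,d'\le\kappa^{-O(1)}$ and lists $\mathcal C_k$, $k\in K$, as follows. Each list consists of $d$ three-literal clauses, there are at most $3|K|$ variables in total, and:

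1. some assignment satisfies every list;
2. each variable occurs in at most $d'$ lists;
3. from any assignment that satisfies more than $\kappa|K|$ entire lists, a $\delta$-solution can be computed in polynomial time.

A $\delta$-solution of the disjoint copies restricts to a $\delta$-solution on some copy. We therefore work with the copies from now on. The *extended list* of $k$ has $4d$ entries: the clauses of $\mathcal C_k$, and a tautology $X\vee\neg X$ for each of their $3d$ variable occurrences.

### 4.2 The stochastic game

The parameters are chosen in the following order, with $d,d'$ supplied by Lemma 4.1 once $\kappa$ is fixed:
$$b=\lceil\log_2(10(M+1)^5)\rceil,\qquad \lambda=\frac1{(2b+1)M},\qquad \beta=(1-\lambda)^{2b+1},\qquad Q=12\cdot16^b,$$
$$\theta=\frac{\rho\lambda^2}{48},\qquad \kappa=\frac\theta Q,\qquad \Gamma=\frac{\theta}{4000d^2d'},\qquad \gamma=\frac{\Gamma\rho\lambda^4}{128Q^2},$$
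$$\alpha=\frac{\gamma\rho\lambda^2}{16},\qquad \omega=\gamma\alpha,\qquad N=\Big\lceil\frac{384}{\lambda^3\omega\rho}\Big\rceil,\qquad \varepsilon=\frac{\lambda\omega\rho}{32}.$$
All of them lie between $\delta^{O(1)}$ and $\delta^{-O(1)}$. Also $\alpha\le\theta$, and $\beta$ is in the range required in Section 3.

Elements $\zeta$ of $[N]$ are called *tags*. We add a colour 5, with $\sigma_5$ the identity, to mark a fresh start. Each player has two actions. Rewards not mentioned below are zero, and actions not mentioned have no effect. We first describe the transitions in the absence of a restart.

**Coin states.** These are the pairs $w=(k,u)$ with $k\in K$ and
$$u=(j,z,\zeta^-,c^-,\zeta,c).$$
Here $j\in\{0,\dots,5\}$, $z\in\{0,1\}$, $\zeta^-$ and $\zeta$ are tags, $c^-\in\{\pm1\}^{2b}$, and $c$ is a $\pm1$ word of length less than $2b$. Let $W$ be the set of coin states, so that $|W|\le Q|K|N^2$. A coin state with $j=5$ and $c$ empty is an *opening state* at $k$.

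At $w$ the players choose $a_1,a_2\in\{\pm1\}$. Player 1 receives $a_1a_2$, player 2 receives $-a_1a_2$, and the one who receives $+1$ *wins*. With probability $\alpha$ an appeal is opened. Otherwise one bit is appended to $c$, namely $a_1$ in positions $1,\dots,b$ and $a_2$ in positions $b+1,\dots,2b$. When the length reaches $2b$, play passes to the move state $(k,\zeta,c)$.

**Move states.** At $(k,\zeta,c)$ one round of the walk game is played, with rewards multiplied by $\omega$. If the move is $z$ and colour $j$ is drawn, the next state is $(\sigma_jk,(j,z,\zeta,c,\zeta',\emptyset))$, with a new uniform tag $\zeta'$. A probe to $l$ leads to a uniformly random opening state at $l$. If the walk game stops, play passes to an absorbing state $\bot$.

**Appeals.** An appeal from $w=(k,u)$ proceeds as follows.

1. Nature draws a player $i$ and an entry of the extended list of $k$, both uniformly. The state records these, $w$, and whether $i$ won.
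2. In two successive binary steps, $i$ selects a literal $\ell$ of the entry, which is padded to four slots by repetition.
3. Play passes to the *literal state* $(u,i,\ell)$ if $i$ won, and to $(u,i,\neg\ell)$ if she lost. This state records neither $k$ nor the outcome.
4. There $i$ decides whether to ask for a *replay*. If she does, each coin state $(k',u)$ such that the variable of $\ell$ occurs in $\mathcal C_{k'}$ is reached with probability $1/d'$. All remaining probability, and a refusal, lead to $\bot$.

There are $48d|W|$ selection states, at most $12|W|$ literal states, and at most $|W|$ other non-coin states. Thus $|S|\le62d|W|$.

**Restarts.** After every step, with probability $\lambda$, the next state is instead drawn from
$$\nu=(1-\theta)\,\mathrm{Unif}(\text{opening states})+\theta\,\mathrm{Unif}(S).$$

This defines the game $\mathcal G$. Every transition probability is at least $\lambda\theta/|S|$, and Assumption 2.1 holds with $\tau=1/\lambda$. An *episode* runs from one restart to the next. Its length $T$ is geometric with mean $1/\lambda$ and independent of the other randomness. Hence
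$$V_i=\lambda\cdot\mathbb E[\text{total reward of player } i\text{ in an episode}].\tag{4.1}$$

### 4.3 Keyed deviations

Fix an assignment that satisfies all lists, and encode the states of $\mathcal A$ in $\{\pm1\}^b$. Unused codewords are read as the initial state. A *key* is a map $\psi:K\times[N]\to\{\pm1\}^{2b}$. Player $i$'s *block* consists of the $b$ positions that she writes, and $\odot$ denotes the coordinatewise product.

The deterministic stationary policy $\pi_i^\psi$ acts as follows.

1. At a coin state, she reads an automaton state from her block of $c^-\odot\psi(\sigma_jk,\zeta^-)$. She updates it with $(z,j)$, or resets it if $j=5$. Let $e\in\{\pm1\}^{2b}$ contain the result in her block and ones elsewhere. She plays coordinate $|c|+1$ of $e\odot\psi(k,\zeta)$.
2. At a move state with $k\in K_i$, she reads the automaton state from her block of $c\odot\psi(k,\zeta)$ and makes the move of $\mathcal A$.
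3. In an appeal she selects a true literal. At a literal state she asks for a replay exactly when its literal is true.

We draw $\psi$ uniformly. In the *fresh process*, every draw of a tag $\zeta$ comes with new independent keys $(\psi(k,\zeta))_{k\in K}$, even if the same tag was drawn before.

**Lemma 4.2.** Passing to the fresh process changes the deviator's expected episode reward by at most $24/(\lambda^3N)$.

Now let $\pi$ be any correlated stationary policy. We read the following data from it.

- $\xi_k$ is the probability of move 1 at $(k,\zeta,c)$, averaged uniformly over $(\zeta,c)$.
- $y_i(w)$ is the mean of player $i$'s action at the coin state $w$.
- The assignment $\mathfrak a_{i,u}$ makes a variable $X$ true exactly when player $i$ asks for a replay at $(u,i,X)$ with probability above $1/2$.

Call $w=(k,u)$ *$i$-exposed* if $\mathfrak a_{i,u}$ violates a clause of $\mathcal C_k$, and set
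$$Y_i=\frac1{|W|}\sum_{w\ i\text{-exposed}}y_i(w)^2,\qquad Y=Y_1+Y_2 .$$

**Definition 4.1 (Revealing policy).** The policy $\pi$ is *revealing* if $x(\xi)$ is a $\delta$-solution, or if some $\mathfrak a_{i,u}$ satisfies more than $\kappa|K|$ lists.

A revealing policy yields a $\delta$-solution in polynomial time. The next lemma shows that the deviator earns a reward from her opponent's biases, and loses almost nothing by being deterministic herself.

**Lemma 4.3 (Replay test).** In the fresh process against $\pi_{-i}$, player $i$'s expected total reward at coin states is at least $\alpha\Gamma Y_{-i}-\alpha^2/\lambda^2$.

When the biases are small, the move states reproduce the walk game.

**Lemma 4.4 (Simulation).** Suppose $\pi$ is not revealing, and put
$$E=\frac2{\lambda^2}\big(\theta+\alpha+Q\kappa+Q\sqrt Y\big).$$
Consider player $i$'s expected episode reward at move states, divided by $\omega$. Under $\pi$ it is within $E$ of $(1-\lambda)^{2b}R_i(\xi)$. In her fresh process against $\pi_{-i}$ it is within $E$ of $(1-\lambda)^{2b}R_i(\mathcal A,\xi)$.

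## 5 Hardness Analysis and Results

The preceding lemmas show that one fixed distribution over deviations beats every policy that does not disclose a solution.

**Theorem 5.1.** Every correlated stationary policy $\pi$ of $\mathcal G$ that is not revealing satisfies
$$\sum_{i=1}^2\mathbb E_\psi\big[V_i(\pi_i^\psi,\pi_{-i})-V_i(\pi)\big]\ge4\varepsilon .$$

The inequality holds policy by policy, so it survives arbitrary mixing. This gives our main theorem.

**Theorem 5.2 (Main theorem).** There is an absolute constant $C$ with the following property. Given a polymatrix game $\mathcal P$ as in Section 2 with $n$ vertices, and $\delta\in(0,1/2]$, one can construct, in time polynomial in the input length and $1/\delta$, a number $\varepsilon\ge\delta^C$ and a two-player, two-action stochastic game such that:

1. $|S|\le n(\log 2n)^C\delta^{-C}$;
2. Assumption 2.1 holds with $\tau\le\delta^{-C}$, and all transition probabilities are at least $\delta^C/|S|$;
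3. every stationary $\varepsilon$-CCE gives probability at least $\varepsilon/4$ to policies from which a $\delta$-solution of $\mathcal P$ can be computed in polynomial time.

By item 3, the ability to sample from the equilibrium already solves $\mathcal P$.

**Corollary 5.3.** Consider two-player, two-action games with positive transition probabilities.

(a) Computing a stationary $(1/|S|)$-CCE is PPAD-hard, even when $\tau\le|S|$.

(b) Given Theorem 2.1(b), there are absolute constants $\varepsilon,\tau>0$ for which computing a stationary $\varepsilon$-CCE is PPAD-hard.

(c) Suppose in addition that End-of-Line instances of length $\ell$ require time $2^{\ell/\mathrm{polylog}\,\ell}$, the exponential time hypothesis for PPAD [4]. Then the problem in (b) requires time $2^{|S|/\mathrm{polylog}|S|}$.

These bounds are matched by algorithms for Nash equilibrium. A game with positive transitions is a discounted game with restarts, so the problem reduces to one in PPAD [8]. Also, a stationary Nash equilibrium exists [23], and the payoffs are $O(1+\tau)$-Lipschitz in the maximum norm. A grid search that tests each profile by solving two MDPs therefore solves the problem in (b) in time $2^{O(|S|)}$, up to a polynomial factor.

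**Corollary 5.4 (No-regret learning).** Suppose a randomized polynomial-time procedure produces, with probability at least $1/2$, a sequence of stationary profiles whose average regret meets the accuracy of Corollary 5.3(a), on every game considered there. Then every problem in PPAD has a randomized polynomial-time algorithm. Given Theorem 2.1(b), the same holds in the setting of Corollary 5.3(b).

The procedure may know the game, control both players and weight the phases as it likes. In particular, the corollary covers the method of [25] with any efficiently computable regularizer and parameter schedule.

Finally, we ask how much non-stationarity is needed to escape these bounds. The deviations remain deterministic and stationary.

**Theorem 5.5 (The period threshold).**

(a) In every two-player game satisfying Assumption 2.1, and for every $\varepsilon'\in(0,1)$, an $\varepsilon'$-CCE consisting of one policy of period $\lceil4(1+\tau)/\varepsilon'\rceil$ can be computed in time polynomial in the input length, $\tau$ and $1/\varepsilon'$.

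(b) Given Theorem 2.1(b), there are constants $\varepsilon',c,\tau_0>0$ such that the following holds for every integer $\tau\ge\tau_0$. In two-action games satisfying Assumption 2.1 with parameter $\tau$, it is PPAD-hard to compute an $\varepsilon'$-CCE supported on policies of period at most $c\tau$.

Part (a) adapts the standard backward induction of [16, 7]. Part (b) relies on the fact that Theorem 5.2 covers correlated policies.

## 6 Discussion

In matrix games, passing from Nash equilibrium to no-regret play turns a PPAD-complete problem into an easy one. For stationary play in ergodic stochastic games it brings no such gain, even with the smallest natural class of deviations. Efficient methods must therefore use structure in the game, such as the stability condition of [25] or a single controller, or else leave the class of stationary policies.

The constants in our reduction are very small, and we have not optimized them. Theorem 5.5 determines the dependence of the period on $\tau$, but not on the accuracy. The replay test uses simultaneous moves, so the case of turn-based games also remains open.

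## A Proof of Section 3

**Proof of Lemma 3.1.** Put $s=\eta/20$, $x=x(\xi)$ and $e_v=(\xi_v-\eta)^+$. Then
$$\xi_v=\eta x_v+e_v,\qquad F_v=s\eta f_v(x)+s(\Lambda e)_v,\qquad |F_v|\le9s.$$
In the contribution of the pair $v,\bar v$, the products $\xi_v\xi_{\bar v}$ cancel. What remains is
$$\eta\big[(F_v-\xi_{\bar v})^++\xi_{\bar v}\big]+\eta e_v-\xi_vF_v\ \ge\ \eta\,(F_v^+-x_vF_v)+e_v(\eta-9s).$$
The function $F\mapsto F^+-x_vF$ is positively homogeneous and 1-Lipschitz. Hence
$$F_v^+-x_vF_v\ge s\eta\,\mathrm{reg}_v(x)-s|(\Lambda e)_v|.$$
Summing over $v$ gives the lower bound
$$s\eta^2\sum_v\mathrm{reg}_v(x)+(\eta-9s-6s\eta)\sum_ve_v,$$
and the last coefficient is positive. ∎

**Proof of Theorem 3.2.** A column of $B$ is supported on a ball of radius two in a graph of degree at most four. It therefore has at most 17 nonzero entries, each at most 4 in absolute value. Thus $\sum_k|B_{kl}|/100\le1$. Since $L$ is doubly stochastic, the first assertion follows by induction on the round.

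*Step 1: a formula for the payoff.* Fix $i$ and let her opponent follow $\xi$. Let $p(k)$ be the $\beta$-discounted expected number of visits to $k$, and let $p^1(k)$ count only the visits with move 1. With $p_0$ the uniform distribution, the transition rule gives
$$p(I-\bar L)=p_0+\bar\rho\,(pB^-+p^1B).$$

Let $\chi$ equal $\xi$ on the opponent's nodes and zero on $K_i$. Put $h=(I-\bar L)^{-1}\chi$ and $H=1/(1-\beta)$. Then $\|h\|_\infty\le H$ and $M\le H\le2M$. The vector $Bh=D\chi$ equals $D\xi$ on $K_i$ and vanishes elsewhere.

Player $i$ receives $p\chi$ at her opponent's nodes and $\bar\rho\sum_{k\in K_i}p^1(k)g_k$ at her own. Multiplying the identity above by $h$ therefore yields
$$R_i=p_0h+\bar\rho\Big(pB^-h+\sum_{k\in K_i}p^1(k)G_k(\xi)\Big).$$

Let $\tilde p,\tilde p^1$ be the corresponding vectors for the walk in which a colour is drawn in every round. The two walks can be coupled to agree until the first probe. Hence both $\|p-\tilde p\|_1$ and $\|p^1-\tilde p^1\|_1$ are at most $\sum_t2\rho t\beta^t\le2\rho H^2$.

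Now $\tilde p=Hp_0$ under any play, $\|B^-h\|_\infty\le4H$, and $|G_k|\le3$. So there is a number $c_i(\xi)$, independent of player $i$'s behaviour, with
$$\Big|R_i-c_i(\xi)-\bar\rho\sum_{k\in K_i}\tilde p^1(k)G_k(\xi)\Big|\le14\bar\rho\rho H^3.\tag{A.1}$$
If she follows $\xi$, then $\tilde p^1(k)=H\xi_k/|K|$.

*Step 2: the automaton.* The nonzero colours cut time into *sojourns*. The automaton checks that the first eight nonzero colours are $1,1,2,2,3,3,4,4$, and that sojourns $2,4,6,8$ each last at least $M$ rounds.

If the token started at $k$, these four sojourns take place at $\sigma_1k,\dots,\sigma_4k$, and the ninth takes place at $k$. The automaton records the number $n_j$ of ones among the first $M$ moves of sojourn $2j$. If all checks succeed, it moves 1 throughout the ninth sojourn exactly when
$$\hat G_k=g_k+\sum_{j=1}^4D_{k,\sigma_jk}\,\frac{n_j}M>0 .$$
At all other times it moves 0. It needs ten phases, one timer and four counters, hence at most $10(M+1)^5$ states.

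Consider the walk without probes, started at $k\in K_i$. Condition on a colour sequence that passes the checks. Each $n_j$ with a nonzero coefficient is binomial with parameters $M$ and $\xi_{\sigma_jk}$. Therefore $\mathbb E|\hat G_k-G_k|\le1/\sqrt M$, and
$$\mathbb E\big[G_k\mathbf 1\{\hat G_k>0\}\big]\ge G_k^+-1/\sqrt M .$$

The sojourn lengths are independent copies of a geometric variable $Z$ with parameter $4/M$. They are independent of the nonzero colours, which are uniform. The discounted expected number of rounds in a successful ninth sojourn is thus
$$H_*=4^{-8}\,\big(\mathbb E\beta^Z\big)^4\,\big(\mathbb E[\beta^Z\mathbf 1\{Z\ge M\}]\big)^4\;\mathbb E\sum_{t<Z}\beta^t .$$
Since $(1-4/M)\beta\ge1-5/M$ and $M\ge10$, we have
$$\mathbb E\beta^Z\ge\tfrac45\beta\ge\tfrac12,\qquad \mathbb E[\beta^Z\mathbf 1\{Z\ge M\}]\ge\tfrac12\big(1-\tfrac5M\big)^M\ge2^{-11},\qquad \mathbb E\sum_{t<Z}\beta^t\ge\tfrac M5\ge\tfrac H{10}.$$
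Hence $\eta H\le H_*\le H$. For the automaton this gives
$$\sum_{k\in K_i}\tilde p^1(k)G_k\ \ge\ \frac H{|K|}\sum_{k\in K_i}\Big(\eta G_k^+-\frac1{\sqrt M}\Big).$$

*Step 3: summation.* Suppose $x(\xi)$ is not a $\delta$-solution. Since $K$ has two nodes per vertex, the left side of Lemma 3.1 is at least $\delta_1|K|$. Four applications of (A.1) give
$$\sum_i\big[R_i(\mathcal A,\xi)-R_i(\xi)\big]\ge\bar\rho H\Big(\delta_1-\frac1{\sqrt M}-56\rho H^2\Big)\ge\frac{\bar\rho H\delta_1}2\ge2\rho .$$
The last step uses $H\ge16/\delta_1^2$. ∎

## B Proof of Section 4

**Proof of Lemma 4.1.** Round the coefficients of $\mathcal P$ to $O(\log(1/\delta))$ bits. Consider the circuit that takes a profile with the same precision and accepts when every regret in the rounded game is at most $\delta/2$. With enough precision it accepts a rounded Nash equilibrium, and it accepts only $\delta$-solutions. Its size is $n\,\mathrm{polylog}(2/\delta)$.

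We use three published results.

- There are systematic binary codes of constant rate, with linear-size encoding circuits, that can be decoded in polynomial time from a constant fraction of errors [24].
- A circuit of size $s$ can be transformed in polynomial time into a 3-CNF with $s\,\mathrm{polylog}\,s$ clauses, on the input variables and auxiliary ones. Accepted inputs extend to satisfying assignments. Every assignment violates a fraction of clauses that is at least a constant times the relative distance of its input part from the accepted set. This is the quasilinear assignment tester of [9], built on [5], with its constant-size constraints written as clauses.
- The number of occurrences of each variable can be made bounded, with linear growth in size and preserving satisfiability, by linking copies of the variable along an expander. Majority decoding increases the violated fraction by at most a constant factor [20].

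Apply the last two results to the circuit that accepts the encodings of accepted profiles. We obtain a satisfiable 3-CNF with $J\le n\,\mathrm{polylog}(n/\delta)$ clauses and at most $B_0$ occurrences per variable. Any assignment violating less than a fraction $3\delta_0$ of its clauses can be decoded to a $\delta$-solution. Here $B_0$ and $\delta_0>0$ are absolute constants.

By taking disjoint copies of the formula, we may assume $J\ge n$. Take $\lceil J/2n\rceil$ copies of $\mathcal P$, so that $J\le|K|\le3J$. Add clauses on new variables until there are $|K|$ clauses, and index them by $K$. Now any assignment violating less than a fraction $\delta_0$ can be decoded.

A power of an explicit constant-degree expander gives a $d$-regular multigraph on $K$, with $d\le\kappa^{-O(1)}$, whose nontrivial normalized eigenvalues are at most $\sqrt{\kappa\delta_0}$ in absolute value [14, 9]. Let $\mathcal C_k$ list the clauses indexed by the neighbours of $k$, and put $d'=B_0d$. Items 1 and 2 hold.

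For item 3, no edge joins a node whose list is satisfied to the index of a violated clause. By the expander mixing lemma, the densities of these two sets have product at most $\kappa\delta_0$. If the first exceeds $\kappa$, the second is below $\delta_0$, and the assignment can be decoded. ∎

**Proof of Lemma 4.2.** Draw an independent sequence of uniform tags in advance, and use them as needed. This is valid for the initial state too, because under $\nu$ its tags are independent and uniform given its other components.

An episode of length $T$ uses at most $2T$ tags. The two processes can be coupled to agree unless two of these coincide, which has conditional probability at most $2T^2/N$. The total rewards differ by at most $2T$. So the expected difference is at most $4\,\mathbb ET^3/N\le24/(\lambda^3N)$. ∎

**Proof of Lemma 4.3.** At a coin state, the deviator's action is masked by coordinate $|c|+1$ of $\psi(k,\zeta)$. A key is read for decryption only after all writing under that draw of the tag has ended. Thus, the first time a key bit is used as a mask, her action is uniform and independent of the past and of her opponent's action. The expected reward of such a toss is zero.

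Under a given draw of a tag, the position $|c|+1$ never decreases. A mask can therefore be reused only immediately after a replay, and each appeal opened during the episode causes at most one reuse. The expected number of appeals opened after the first is at most
$$\alpha^2\,\mathbb E\binom T2\le\frac{\alpha^2}{\lambda^2}.$$
Their total contribution is at least $-\alpha^2/\lambda^2$. If the episode starts inside an appeal, that appeal causes no reuse, since no mask has yet been used.

It remains to evaluate the first opened appeal. Consider a visit to $w=(k,u)$ before which no appeal has been opened. The deviator's action $a$ is a uniform sign. Given $a$, her expected reward is $\bar r=\pm a\,y_{-i}(w)$, where the sign depends only on $i$. She wins with probability $(1+\bar r)/2$.

Let $s_+$ and $s_-$ be the probabilities that the opponent, when chosen in an appeal from $w$, asks for a replay after a win and after a loss. For the deviator these probabilities are 1 and 0. Given $a$, an appeal, and no restart, a replay is therefore requested with probability
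$$\tfrac14\big[(1+\bar r)+(1-\bar r)s_++(1+\bar r)s_-\big].$$
The mask is reused exactly when the replay returns to the same node $k$, which has probability $1/d'$. The deviator then plays $a$ again and earns $\bar r$ in expectation. The return takes four transitions.

Averaging over $a$ cancels the term linear in $\bar r$. So this visit contributes
$$\frac{\alpha(1-\lambda)^4}{4d'}\,(1-s_++s_-)\,y_{-i}(w)^2\ \ge0 .\tag{B.1}$$

Suppose $w$ is exposed for the opponent, and take a clause of $\mathcal C_k$ violated by $\mathfrak a_{-i,u}$. There are two cases.

- Every literal of the clause has replay probability at most $1/2$. Then this entry alone gives $1-s_+\ge1/(8d)$.
- Some literal of the clause has replay probability above $1/2$. Being false, it must be $\neg X$ for a variable $X$ whose replay probability also exceeds $1/2$. Then the entry $X\vee\neg X$ gives $s_-\ge1/(8d)$.

In both cases $1-s_++s_-\ge1/(8d)$.

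All contributions (B.1) are nonnegative, so we may keep only those from the first step of the episode. Each $w$ is the initial state with probability at least $\theta/(62d|W|)$, and $(1-\lambda)^4\ge1/2$. These contributions total at least
$$\frac{\alpha\theta}{62\cdot64\,d^2d'}\,Y_{-i}\ge\alpha\Gamma Y_{-i}.\qquad∎$$

**Proof of Lemma 4.4.** For either process in the statement, define its *clean version* by three changes:

- the episode starts at a uniform opening state;
- no appeal is opened;
- every bit written by a player who is not deviating is replaced by an independent fair sign.

In the clean version, the label $(\zeta,c)$ of each move state is uniform and independent of the current node and of all earlier nodes, colours and moves. For a deviator's block this holds because it is masked by a fresh key. Hence a player who is not deviating follows $\xi$. The deviator decrypts correctly and so runs $\mathcal A$.

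The move of round $t$ is preceded by $2b+(2b+1)t$ transitions. The clean version thus has expected move reward exactly $\omega(1-\lambda)^{2b}R_i$, with the appropriate argument of $R_i$.

In round $t$ of the clean version, the two tags of the coin states are uniform and independent of each other and of the node. After a colour step this holds because the colour, and the absence of a probe, are independent of the preceding label. After a probe, both tags are new. By Theorem 3.2, at any step and conditionally on no restart, each coin state therefore has probability at most $1/(|K|N^2)\le Q/|W|$.

Since $\pi$ is not revealing, for each player all but a fraction $\kappa$ of the coin states are exposed. By Cauchy–Schwarz,
$$\frac1{|W|}\sum_w|y_1(w)|\le\sqrt Y+\kappa,\qquad \frac1{|W|}\sum_w|y_2(w)|\le\sqrt Y+\kappa .$$

Start the original process at a uniform opening state, and couple it with the clean version until they first disagree. At a coin state $w$, a disagreement has probability at most $\alpha+(|y_1(w)|+|y_2(w)|)/2$. Only the marginal of the writing player matters here, so the bound also holds for correlated $\pi$. Summing over the clean episode, the probability of any disagreement is at most
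$$\frac1\lambda\big(\alpha+Q\kappa+Q\sqrt Y\big).$$

After a disagreement, the expected remaining move rewards differ by at most $2\omega/\lambda$. Restoring the initial distribution $\nu$ changes the expectation by at most $2\omega\theta/\lambda$. The two errors total at most $\omega E$. ∎

## C Proof of Section 5

**Proof of Theorem 5.1.** Under $\pi$, the coin rewards of the two players sum to zero. We combine (4.1), Lemmas 4.2–4.4, Theorem 3.2 and the bound $(1-\lambda)^{2b}\ge1/2$. The sum in the statement, divided by $\lambda$, is then at least
$$\alpha\Gamma Y-\frac{2\alpha^2}{\lambda^2}-\frac{48}{\lambda^3N}+\omega\Big[\rho-\frac8{\lambda^2}\big(\theta+\alpha+Q\kappa+Q\sqrt Y\big)\Big].$$
By the choice of parameters,
$$\frac8{\lambda^2}(\theta+\alpha+Q\kappa)\le\frac\rho2,\qquad \frac{2\alpha^2}{\lambda^2}=\frac{\omega\rho}8,\qquad \frac{48}{\lambda^3N}\le\frac{\omega\rho}8 .$$
Completing the square in $\sqrt Y$ gives
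$$\alpha\Gamma Y-\frac{8\omega Q}{\lambda^2}\sqrt Y\ \ge\ -\frac{16\omega^2Q^2}{\lambda^4\alpha\Gamma}=-\frac{\omega\rho}8 .$$
The total is at least $\omega\rho/8=4\varepsilon/\lambda$. ∎

**Proof of Theorem 5.2.** Items 1 and 2 follow from Section 4.2, since $|S|\le62dQN^2|K|$. The construction does not use the satisfying assignment, which enters only the deviations.

Let $\mu$ be a stationary $\varepsilon$-CCE, and let $p$ be the probability that it gives to revealing policies. Each $\pi_i^\psi$ is deterministic and stationary, and does not depend on $\pi$. Hence the $\mu$-average of the sum in Theorem 5.1 is at most $2\varepsilon$. That sum is always at least $-4$. Thus $4\varepsilon(1-p)-4p\le2\varepsilon$, which gives $p\ge\varepsilon/4$. ∎

**Proof of Corollaries 5.3 and 5.4.** For (a), take $\delta=\varepsilon_0/n$, with $\varepsilon_0\le1/2$ rational. Every $\delta$-solution then solves the problem of Theorem 2.1(a). We have $|S|\ge N\ge\max(1/\varepsilon,1/\lambda)$, so $\tau\le|S|$ and a $(1/|S|)$-CCE is an $\varepsilon$-CCE. Testing each policy in its support finds a revealing one.

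For (b) and (c), take $\delta=\delta_*$, decreased if necessary to a rational number at most $1/2$. Then $\varepsilon$ and $\tau$ are constants and $|S|\le\ell\,\mathrm{polylog}\,\ell$.

For Corollary 5.4, run the procedure on $\mathcal G$. When it succeeds, its weighted empirical distribution is a stationary $\varepsilon$-CCE, so one of its profiles is revealing. ∎

**Proof of Theorem 5.5.** (a) Let $m=\lceil4(1+\tau)/\varepsilon'\rceil$ and $U_i^m=0$. For $t=m-1,\dots,0$ and each state $s$, let $\pi^t(s)$ be an $(\varepsilon'/2)$-coarse correlated equilibrium of the matrix game with payoffs
$$r_i(s,a)+\sum_{s'}\mathbb P[s'|s,a]\,U_i^{t+1}(s').$$
Let $U_i^t(s)$ be its expected payoff. It is found by linear programming, followed by rounding to a common polynomial denominator. The rounding keeps all bit lengths polynomial.

By backward induction, a deviator earns at most $U_i^0(s)+m\varepsilon'/2$ in a period that starts at $s$, while compliance earns $U_i^0(s)$. By contraction,
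$$|U_i^0(s)-U_i^0(s')|\le2\sum_{t\ge0}e^{-t/\tau}\le2(1+\tau).$$
Her average gain is therefore at most $\varepsilon'/2+2(1+\tau)/m\le\varepsilon'$.

(b) Take the game $\mathcal G$ of Corollary 5.3(b), whose parameters $\lambda$ and $\varepsilon$ are constants. Let $\tau_0=1/\lambda$ and $q=1/(\lambda\tau)$. Define $\mathcal G_q$ with the same rewards. At each step its state follows the transition rule of $\mathcal G$ with probability $q$, and otherwise stays unchanged. Its transitions are positive and contract by the factor $1-q\lambda\le e^{-1/\tau}$.

Consider a policy of period $m$. Let $P^0,\dots,P^{m-1}$ be the matrices of its components in $\mathcal G$. The average $\bar\pi$ of the components is a correlated stationary policy, with matrix $\bar P=\frac1m\sum_tP^t$ and stationary distribution $\bar p$.

The limiting periodic state distributions $p^t$ in $\mathcal G_q$ satisfy
$$p^{t+1}-p^t=q\,p^t(P^t-I).$$
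Hence $\|p^t-p^0\|_1\le2qm$ and $\sum_{t<m}p^t(P^t-I)=0$. Together these give $\|p^0(\bar P-I)\|_1\le4qm$. Since $\bar P$ contracts by $1-\lambda$, we obtain $\|p^0-\bar p\|_1\le4qm/\lambda$.

So the payoff of the periodic policy in $\mathcal G_q$ differs from that of $\bar\pi$ in $\mathcal G$ by at most
$$\frac{6qm}\lambda=\frac{6m}{\lambda^2\tau}.$$
The same bound holds after a stationary deviation, because averaging commutes with taking the opponent's marginal.

Put $c=\varepsilon\lambda^2/24$ and $\varepsilon'=\varepsilon/2$. For $m\le c\tau$, each of the two errors is at most $\varepsilon/4$. Averaging each policy over its period therefore turns an $\varepsilon'$-CCE of $\mathcal G_q$ into a stationary $\varepsilon$-CCE of $\mathcal G$, and Corollary 5.3(b) applies. ∎
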